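\documentclass[fleqn, a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\upshape}
\theoremstyle{break}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\usepackage{algorithm,algorithmic}
\newcommand{\pf}{\noindent\textit{Proof}.\ }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\Tr}{\mathrm{Tr}}

\title{The shift of origin without subtraction, and a subtraction-free formula approximating all the singular values of an upper bidiagonal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The shift of origin is the one place where the dqds transformation subtracts. We show that, for suitable shifts, this subtraction can be removed exactly. Let $B$ be an $N\times N$ upper bidiagonal matrix, $N\ge2$, given by the squares of its positive entries. The Newton shift and the shifted matrix are obtained by fewer than $16N$ additions, multiplications and divisions of positive quantities. The generalized Newton shift of order $M$ takes $M^{O(1)}N$ such operations and one $M$-th root. For $0<\varepsilon\le1/4$, the optimal subtraction-free cost of producing a shift within relative distance $\varepsilon$ of $\sigma_{\min}(B)^2$, together with the shifted matrix, is $\Theta(N\log(1/\varepsilon))$. We then construct a fixed sequence of $O(N^2\log(N/\varepsilon))$ operations, with no subtraction and no comparison, which gives all the squared singular values of every such $B$ with relative error at most $\varepsilon$. This sequence and the Newton step are shown to be accurate in floating-point arithmetic, barring overflow and underflow.

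\section{Introduction}\label{Intro}

Lower bounds of the minimal singular value of an upper bidiagonal matrix $B$ serve as shifts in the dqds, the orthogonal qd and the mdLVs algorithms \cite{FP94,vonMatt97,IN06}. In its basic form, the shift of origin replaces $B$ by the upper bidiagonal matrix $\hat B$ such that
\begin{equation}\label{shiftB}
\hat B^\top\hat B=B^\top B-sI,\qquad 0<s<\sigma_{\min}(B)^2 .
\end{equation}
A dqds step is equivalent to an unshifted dqd step followed by (\ref{shiftB}). The dqd step is subtraction-free, but its iteration converges only linearly, at a rate which can be arbitrarily poor.

Much work has been devoted to shifts which are themselves computed without cancellation. Kimura, Yamashita and Nakamura \cite{KYN11} studied the bounds
\[
\theta_M=J_M^{-\frac1{2M}}<\sigma_{\min}(B),\qquad J_M=\Tr((B^\top B)^{-M}),\qquad M=1,2,\dots .
\]
The quantity $\theta_1^2$ is the Newton shift, and $\theta_M^2$ is the generalized Newton shift of order $M$. A subtraction-free formula for $J_M$ was found in \cite{YKN12}. Yamashita, Kimura and Yamamoto \cite{YKY15} obtained another one, of cost $O(M^2N)$, by differentiating the pivots of $B^\top B-\lambda I$ at $\lambda=0$. The two formulae are related in \cite{Yam14}.

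In these works only the choice of $s$ is subtraction-free. The transformation (\ref{shiftB}) still subtracts $s$, and the better the shift is, the more digits cancel. Rounding may even destroy positivity, and implementations of dqds test for failed steps \cite{LGP14}. Accordingly, the term ``subtraction-free form'' is used for dqds with an explicit exception for the shift \cite[Section 2.3]{MT13}. The closest earlier method known to us is the shifted inverse iteration of Alfa, Xue and Ye \cite{AXY02} for M-matrices. It uses the subtraction-free elimination of Grassmann, Taksar and Heyman \cite{GTH85}, but subtracts when it forms the residual for the next shift.

In this paper, we remove the exception. The pivots which are differentiated at $\lambda=0$ in \cite{YKY15} can be \emph{evaluated} at $\lambda=\theta_M^2$, exactly and without subtraction. The idea is to keep the individual summands of the trace. They record how far the shift is from being too large, and this margin satisfies a recurrence relation with positive terms. For matrices of size $N\ge2$ with positive diagonal and superdiagonal entries, represented by the squares of these entries, we prove the following.
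\begin{itemize}
\item The transformation (\ref{shiftB}) with the Newton shift has an exact subtraction-free formula of cost less than $16N$ (Theorem \ref{ThNewton}). For $\theta_M^2$, the cost is $M^{O(1)}N$ and one $M$-th root (Theorem \ref{ThM}).
\item A subtraction-free formula of cost $O(N\log(1/\varepsilon))$ gives a shift $s\ge(1-\varepsilon)\sigma_{\min}(B)^2$ and the exact shifted matrix. For $\varepsilon\le1/4$ this cost is optimal up to a constant factor, even if comparisons and roots are allowed (Theorem \ref{ThCost}).
\item One subtraction-free formula of cost $O(N^2\log(N/\varepsilon))$, depending only on $N$ and $\varepsilon$, gives all the squared singular values with relative error at most $\varepsilon$ (Theorem \ref{ThAll}). It has no test for failure, splitting, deflation or convergence.
\item Barring overflow and underflow, this formula retains high relative accuracy in floating-point arithmetic. The Newton step has a small relative \emph{forward} error in every entry, however nearly singular the result is (Theorem \ref{ThFl}).
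\end{itemize}

For comparison, $\theta_M^2$ is close to $N^{-1/M}\sigma_{\min}(B)^2$ when the singular values are clustered. To guarantee relative error $\varepsilon$ with the formula of \cite{YKY15}, one therefore needs of the order of $N\varepsilon^{-2}\log^2N$ operations. Repeated squaring of the inverse has a logarithmic dependence on $\varepsilon$, but multiplies dense matrices. For all the singular values, our cost has the same order as the worst-case bound of Li, Gu and Parlett \cite{LGP14} for their improved dqds algorithm, which both subtracts and branches. For subtraction-free complexity in general, see Fomin, Grigoriev and Koshevoy \cite{FGK16}.

The formulae for the shift are derived in Section \ref{Deriv}, and the optimal cost is determined in Section \ref{Cost}. Section \ref{All} treats all the singular values. Section \ref{Impl} gives an implementation and the rounding error analysis, and Section \ref{Conc} concludes.

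\section{Derivation of the formulae for the shift of origin}\label{Deriv}

Let $N\ge2$. A \emph{positive array} $(q,e)$ consists of positive numbers $q_1,\dots,q_N$ and $e_1,\dots,e_{N-1}$. It represents the upper bidiagonal matrix $B$ with $B_{i,i}=\sqrt{q_i}$ and $B_{i,i+1}=\sqrt{e_i}$. By its eigenvalues we mean the eigenvalues $\lambda_1<\dots<\lambda_N$ of $B^\top B$. Equation (\ref{shiftB}) reads
\begin{equation}\label{shift}
\hat q_i+\hat e_{i-1}=q_i+e_{i-1}-s\quad(1\le i\le N),\qquad
\hat q_i\hat e_i=q_ie_i\quad(1\le i<N),
\end{equation}
where $e_0=\hat e_0=0$. It has a positive solution if and only if $s<\lambda_1$. We call this solution the \emph{array shifted by $s$}.

A \emph{subtraction-free formula} is a fixed finite sequence of additions, multiplications and divisions, starting from the input and positive constants. Intermediate results may be reused, and terms which vanish identically are omitted. Its \emph{cost} is the number of operations. An example is the dqd step \cite{FP94}
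\begin{equation}\label{dqd}
d_1=q_1,\quad q_i'=d_i+e_i,\quad e_i'=\frac{e_iq_{i+1}}{q_i'},\quad
d_{i+1}=\frac{d_iq_{i+1}}{q_i'}\quad(i<N),\quad q_N'=d_N,
\end{equation}
which gives $B'^\top B'=BB^\top$ and so preserves the eigenvalues. All constants in $O(\cdot)$ are absolute.

Throughout the paper we put
\begin{equation}\label{h}
h_1=\frac1{q_1},\qquad a_i=e_ih_i,\qquad h_{i+1}=\frac{a_i+1}{q_{i+1}}\qquad(i<N).
\end{equation}
The $h_i$ are the summands $H_i^{(1)}$ of \cite{YKY15}. Their meaning is as follows. Let $v_i$ be the $i$-th column of $B^{-1}$. It is supported on the first $i$ coordinates, and $\sqrt{e_i}\,v_i+\sqrt{q_{i+1}}\,v_{i+1}$ is the $(i+1)$-th unit vector. Hence the Gram matrix $W=(BB^\top)^{-1}$ of these columns satisfies
\begin{equation}\label{gram}
W_{i,i}=h_i,\qquad W_{j,i+1}=-\sqrt{e_i/q_{i+1}}\;W_{j,i}\quad(j\le i).
\end{equation}
In particular, $J_1=h_1+\dots+h_N$.

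\subsection{A recurrence relation for the margin}

We first rewrite (\ref{shift}). The following lemma does not assume (\ref{h}); this will be useful in Section \ref{Impl}.

\begin{lem}\label{LemCrit}
Suppose that positive numbers $T$, $h_i$, $Y_i$ satisfy
\begin{equation}\label{crit}
\frac{q_1h_1}{Y_1+h_1}=\frac1T,\qquad
\frac{q_{i+1}h_{i+1}}{Y_{i+1}+h_{i+1}}=\frac1T+\frac{e_ih_i}{Y_i}\quad(i<N).
\end{equation}
Then $1/T<\lambda_1$, and the array shifted by $1/T$ is
\begin{equation}\label{out}
\hat q_i=q_i\,\frac{Y_i}{Y_i+h_i},\qquad \hat e_i=e_i\,\frac{Y_i+h_i}{Y_i}.
\end{equation}
\end{lem}

\pf The array (\ref{out}) is positive and $\hat q_i\hat e_i=q_ie_i$. Moreover, $q_i-\hat q_i=q_ih_i/(Y_i+h_i)$ and $\hat e_i-e_i=e_ih_i/Y_i$. Thus (\ref{crit}) is the first equation of (\ref{shift}). \epf

Solving (\ref{crit}) for $Y_{i+1}$ would require subtraction of $h_{i+1}$. Instead, we write $Y_i$ as an a priori lower bound plus a margin $g_i$. Fix a constant $\kappa$ with $0\le\kappa<1$, and put
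\begin{equation}\label{rho}
b_i=\frac{a_i}{a_i+\kappa},\qquad \rho_1=h_1,\qquad \rho_{i+1}=h_{i+1}+b_i\rho_i .
\end{equation}

\begin{lem}\label{LemMain}
Suppose that $T>0$ and $z_1,\dots,z_N\ge0$ satisfy
\begin{equation}\label{total}
\rho_i+z_i+\kappa T=T,\qquad i=1,\dots,N.
\end{equation}
Define
\begin{equation}\label{g}
g_1=0,\qquad Y_i=\kappa T+z_i+g_i,\qquad
g_{i+1}=\frac{a_iTg_i+b_i\rho_i(z_i+g_i)}{a_iT+Y_i}.
\end{equation}
Then all the $Y_i$ are positive, and (\ref{out}) is the array shifted by $1/T$.
\end{lem}

\pf Positivity is clear if $\kappa>0$. If $\kappa=0$, the $\rho_i$ increase strictly. Then $z_i>0$ for $i<N$, and $g_N>0$ follows from $z_{N-1}>0$.

By the definition of $Y_i$, we have $\kappa(a_iT+Y_i)+a_i(z_i+g_i)=(a_i+\kappa)Y_i$. This gives the identity
\begin{equation}\label{identity}
z_i+\kappa T+\frac{\kappa\rho_i}{a_i+\kappa}+g_{i+1}
=\frac{Y_i\,(a_iT+\rho_i+z_i+\kappa T)}{a_iT+Y_i}.
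\end{equation}
Indeed, multiply the left-hand side by $a_iT+Y_i$. The terms containing $\rho_i$ sum to $\rho_iY_i$. The others sum to
\[
(z_i+\kappa T)(a_iT+Y_i)+a_iTg_i=Y_i(a_iT+z_i+\kappa T).
\]
Note that (\ref{total}) has not been used so far. From (\ref{rho}) and (\ref{total}),
\begin{equation}\label{link}
h_{i+1}+z_{i+1}+\kappa T=z_i+\kappa T+\frac{\kappa\rho_i}{a_i+\kappa},
\end{equation}
since both sides equal $T-b_i\rho_i$. Combining (\ref{total}), (\ref{identity}) and (\ref{link}), we obtain
\begin{equation}\label{Yrec}
Y_1+h_1=T,\qquad Y_{i+1}+h_{i+1}=\frac{(a_i+1)TY_i}{a_iT+Y_i}.
\end{equation}
Since $q_1h_1=1$ and $q_{i+1}h_{i+1}=a_i+1$, this is (\ref{crit}). \epf

It remains to produce $T$ and $z_i$ without subtraction. We do so for $\kappa=0$ and for $\kappa=1/2$.

\subsection{The Newton shift}

For $\kappa=0$, the $\rho_i$ are the partial sums of the trace $J_1$. The complementary sums are therefore a valid choice of $z_i$, with $T=J_1$. Lemma \ref{LemMain} gives our first theorem; the operations are counted in Section \ref{Impl}.

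\begin{thm}\label{ThNewton}
For a positive array with $N\ge2$, define $h_i$ and $a_i$ by (\ref{h}), and put
\begin{gather*}
\rho_i=\sum_{j\le i}h_j,\qquad z_i=\sum_{j>i}h_j,\qquad T=\rho_N,\\
g_1=0,\qquad Y_i=z_i+g_i,\qquad g_{i+1}=\frac{a_iTg_i+\rho_iY_i}{a_iT+Y_i}.
\end{gather*}
Then (\ref{out}) is exactly the array shifted by $\theta_1^2=1/T$. This formula is subtraction-free, and its cost is less than $16N$.
\end{thm}

\begin{rmk}
For $N=3$ and $q_i=e_i=1$, we get $h=(1,2,3)$, $T=6$, $g=(0,\frac5{11},\frac{87}{85})$ and $\hat q=(\frac56,\frac{19}{30},\frac{29}{114})$. These are the pivots of $B^\top B-\frac16I$.
\end{rmk}

We call this formula the \emph{Newton step}. Preceded by (\ref{dqd}), it is the dqds step with the Newton shift. The new minimal eigenvalue is $\lambda_1-1/J_1\le\lambda_1^2\sum_{j\ge2}\lambda_j^{-1}$, so repetition is a quadratically convergent subtraction-free iteration for $\lambda_1$.

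\subsection{A shift which removes a fixed fraction of $\lambda_1$}

For clustered eigenvalues the Newton shift is only about $\lambda_1/N$. The choice $\kappa=1/2$ avoids this loss. The next estimate is of the type familiar from weighted Hardy inequalities \cite{Muc72}.

\begin{lem}\label{LemHardy}
If $\kappa=1/2$, then $\rho_i\le2/\lambda_1$ for all $i$.
\end{lem}

\pf Put $\omega_i=h_i^{-1}\sum_{j\le i}W_{j,i}^2$. Since $W/\lambda_1-W^2$ is positive semidefinite, we have $\omega_i\le(W^2)_{i,i}/W_{i,i}\le1/\lambda_1$. By (\ref{h}) and (\ref{gram}),
\[
\omega_1=h_1,\qquad \omega_{i+1}=h_{i+1}+\gamma_i\omega_i,\qquad \gamma_i=\frac{a_i}{a_i+1}\le b_i .
\]
We show $\rho_i\le\omega_i+1/\lambda_1$ by induction. It holds for $i=1$. If it holds for $i$, then
\[
\rho_{i+1}-\omega_{i+1}\le(b_i-\gamma_i)\omega_i+\frac{b_i}{\lambda_1}
\le\frac{2b_i-\gamma_i}{\lambda_1}\le\frac1{\lambda_1}.
\]
The last step follows from $1-\gamma_i=1/(a_i+1)\le1/(a_i+\frac12)=2(1-b_i)$. \epf

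The $\omega_i$ are closely related to the summands of $J_2$ in \cite{YKY15}, which are $H_i^{(2)}=2h_i\omega_i-h_i^2$; compare \cite{Yam14}. We now need an approximate maximum of the $\rho_i$, together with its exact distance from each of them.

\begin{lem}\label{LemMax}
A subtraction-free formula of cost $O(N)$ computes, from positive $\rho_1,\dots,\rho_N$, positive numbers $m,z_1,\dots,z_N$ such that
\[
\rho_i+z_i=m\le\tfrac53\max_j\rho_j,\qquad i=1,\dots,N.
\]
\end{lem}

\pf We first merge two positive numbers $x$ and $y$. Start from $(\alpha,\beta)=(y,x)$ and apply $k$ times the map
\begin{equation}\label{merge}
(\alpha,\beta)\longmapsto\left(\frac{\alpha^2}{\alpha+\beta},\ \frac{\beta^2}{\alpha+\beta}\right).
\end{equation}
The map preserves $\alpha-\beta$ and at least halves $\min(\alpha,\beta)$. The result of the merge is
\[
x+\alpha=y+\beta=\max(x,y)+\min(\alpha,\beta)\le(1+2^{-k})\max(x,y).
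\]
We call $\alpha$ and $\beta$ the increments of $x$ and $y$.

Now merge the $\rho_i$ along a balanced binary tree. In round $\ell=1,2,\dots$, merge the current numbers in pairs with $k=\ell+1$, and let an unpaired number pass unchanged. Let $m$ be the final number. The bound on $m$ follows from $\prod_{\ell\ge1}(1+2^{-\ell-1})\le\exp(1/2)<5/3$. Let $z_i$ be the sum of the increments on the path from the $i$-th leaf to the root. Then $\rho_i+z_i=m$, and all these sums are formed from the root downwards in $O(N)$ additions. Round $\ell$ has at most $N/2^{\ell-1}$ merges of cost $O(\ell)$ each. The total cost is thus $O(N)$. \epf

Take $\kappa=1/2$ and $T=2m$. Then (\ref{total}) holds, and $T\le20/(3\lambda_1)<7/\lambda_1$. Lemmas \ref{LemMain}, \ref{LemHardy} and \ref{LemMax} prove the following theorem. We call its formula the \emph{uniform step}.

\begin{thm}\label{ThUnif}
For $N\ge2$, a subtraction-free formula of cost $O(N)$ computes, from every positive array, a number $s$ with $\lambda_1/7<s<\lambda_1$ and the array shifted by $s$.
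\end{thm}

\subsection{The generalized Newton shifts}

Let $M\ge1$ and $s=\theta_M^2=J_M^{-1/M}$, so that $s<\lambda_1$. Let $L$ be lower bidiagonal with diagonal entries $q_i$ and subdiagonal entries $-1$. Let $U$ be unit upper bidiagonal with superdiagonal entries $-e_i$. Then $A=LU$ is similar to $B^\top B$, and the pivots of $A-sI$ are the $\hat q_i$ in (\ref{shift}). We have
\begin{equation}\label{inv}
(U^{-1})_{i,j}=e_i\cdots e_{j-1}\quad(i\le j),\qquad
(L^{-1})_{i,j}=(q_j\cdots q_i)^{-1}\quad(i\ge j).
\end{equation}
Thus $G=A^{-M}$ has positive entries, and its trace is $J_M$. Define
\begin{gather*}
y_1=1,\qquad y_{k+1}=y_k\frac{G_{k+1,k}}{G_{k,k}},\qquad
\Delta_k(j,l)=G_{k,j}G_{k+1,l}-G_{k,l}G_{k+1,j},\\
P_k=\frac{\sum_{j<k}y_j\Delta_k(j,k)}{y_kG_{k+1,k}},\qquad
Q_k=\frac{\sum_{j>k}y_j\Delta_k(k,j)}{y_kG_{k+1,k}}\qquad(k<N).
\end{gather*}

\begin{lem}\label{LemRes}
For $i=1,\dots,N$,
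\[
J_M-\frac{(Gy)_i}{y_i}=\sum_{k=1}^{i-1}P_k+\sum_{k=i}^{N-1}Q_k .
\]
\end{lem}

\pf The left-hand side is $\sum_jy_j(G_{j,j}/y_j-G_{i,j}/y_i)$. The definition of $y$ gives
\[
\frac{G_{k,j}}{y_k}-\frac{G_{k+1,j}}{y_{k+1}}=\frac{\Delta_k(j,k)}{y_kG_{k+1,k}}=-\frac{\Delta_k(k,j)}{y_kG_{k+1,k}}.
\]
Telescope the $j$-th term over $j\le k<i$ if $j<i$, and over $i\le k<j$ if $j>i$. Then exchange the summations and use $\Delta_k(k,k)=0$. \epf

\begin{lem}\label{LemNet}
The quantities $J_M$, $y_i$, $P_k$ and $Q_k$ are all computed by a subtraction-free formula of cost $M^{O(1)}N$.
\end{lem}

\pf Put $L_0=L$ and $U_0=U$. The dqd steps (\ref{dqd}) give factors of the same form with $L_{t+1}U_{t+1}=U_tL_t$. Hence $A^M=L_0\cdots L_{M-1}U_{M-1}\cdots U_0$, and
\[
G=U_0^{-1}\cdots U_{M-1}^{-1}L_{M-1}^{-1}\cdots L_0^{-1}.
\]
Consider a grid with $N$ rows and one column for each of these $2M$ factors. Row $i$ has a source on its left and a sink on its right. Horizontal edges point to the right and have weight $1$. In the column of a factor $U_t^{-1}$, there is an edge from row $i$ to row $i+1$ of weight $e_i$. In the column of a factor $L_t^{-1}$, there is an edge from row $i+1$ to row $i$ of weight $1$, and the vertex in row $i$ has weight $1/q_i$. Here $(q,e)$ is the array of that factor. By (\ref{inv}), $G_{i,j}$ is the total weight of the paths from source $i$ to sink $j$. The network is planar and acyclic. By Lindstr\"om's lemma \cite{Lin73}, for $j<l$ the minor $\Delta_k(j,l)$ is the total weight of the vertex-disjoint pairs of paths from the sources $k,k+1$ to the sinks $j,l$.

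A set of edges is a vertex-disjoint union of paths from sources to sinks if and only if, at each grid vertex, its in-degree and out-degree are equal and at most one. A path crosses the line between two adjacent rows at most twice. So one or two paths use at most four of the $2M$ edges across that line, which leaves $O(M^4)$ possibilities. Given the edges used above and below a row, and whether its source is used, the degree condition allows at most one choice of the horizontal edges in the row, including the edge to its sink. The weight of this choice costs $O(M)$ operations. Therefore a sum over such path systems is an entry of a product of $N$ nonnegative transfer matrices of order $O(M^4)$, one for each row.

In the numerator of $P_k$, exactly the sources $k,k+1$ are used, and the sink $k$ is used. A sink $j<k$ is optional and carries the extra weight $y_j$, and the sinks $j>k$ are forbidden. The degree condition forces exactly one optional sink to be used. For $Q_k$ the optional and the forbidden sinks are exchanged. For $G_{k,k}$ and $G_{k+1,k}$, one source and one sink are prescribed.

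In each of the four cases, the transfer matrix of a row $i<k$ does not depend on $k$, and neither does that of a row $i>k+1$. One forward and one backward pass of matrix-vector products therefore serve all $k$, with two further products for each $k$. We compute $G_{k,k}$ and $G_{k+1,k}$ first, then $J_M$ and $y$, and finally $P_k$ and $Q_k$. \epf

By (\ref{inv}) and the bidiagonal form of $L$ and $U$, multiplication of a positive vector by $A^{-1}$ is subtraction-free and costs $O(N)$. Put
\[
x=\sum_{t=0}^{M-1}s^tA^{-t-1}y,\qquad
r_i=\frac{y_i}{J_M}\left(\sum_{k=1}^{i-1}P_k+\sum_{k=i}^{N-1}Q_k\right).
\]
Lemma \ref{LemRes} gives $(A-sI)x=y-s^MGy=r$. We now read off the pivots from the row sums, as in \cite{GTH85,AXY02}. After Gaussian elimination, the $i$-th equation of this system is $\hat q_ix_i-q_ie_ix_{i+1}=\bar r_i$, where the second term is absent for $i=N$. Thus
\[
\bar r_1=r_1,\qquad \hat q_i=\frac{\bar r_i+q_ie_ix_{i+1}}{x_i},\qquad
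\hat e_i=\frac{q_ie_i}{\hat q_i},\qquad \bar r_{i+1}=r_{i+1}+\frac{\bar r_i}{\hat q_i}.
\]
Together with Lemma \ref{LemNet}, this proves the following theorem.

\begin{thm}\label{ThM}
Let $N\ge2$ and $M\ge1$. From every positive array, the shift $\theta_M^2$ and the array shifted by it are computed exactly by a fixed sequence of $M^{O(1)}N$ additions, multiplications and divisions of positive quantities and one $M$-th root.
\end{thm}

\section{Computational costs for the shift of origin}\label{Cost}

Repeating the uniform step $k$ times and adding up the shifts, we obtain a shift $s$ with $0<\lambda_1-s\le(6/7)^k\lambda_1$, and the shifted array, at cost $O(kN)$. In this section we show that this is optimal in a larger class. A \emph{subtraction-free program} is a finite computation tree which uses positive constants, additions, multiplications, divisions, extractions of roots and comparisons.

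The tool is Morgenstern's determinant argument for linear circuits \cite{Mor73}, applied in logarithmic coordinates. For a positive function $f$ of the array, let $\nabla f$ be the row vector with entries $\partial\log f/\partial\log q_j$, $j=1,\dots,N$.

\begin{lem}\label{LemDet}
Suppose that a subtraction-free program follows one path on an open set of positive arrays. Suppose that this path contains $\mu$ multiplications and divisions, and that it computes $s<\lambda_1$ and the array shifted by $s$. Then, at every point of the open set,
\begin{equation}\label{lower}
\mu\ge\sum_{j=2}^N\log_2\frac{\lambda_j}{\lambda_j-s}-\log_2N .
\end{equation}
\end{lem}

\pf Consider the largest modulus of an $N\times N$ determinant whose rows are vectors $\nabla f$ of quantities available so far. Initially these vectors are unit vectors or zero, and the largest modulus is $1$. An addition or a root introduces a convex combination of earlier rows and the zero row. A multiplication or a division introduces a sum or a difference of two earlier rows. By multilinearity, the former cannot increase the largest modulus, and the latter can at most double it. At the end it is at most $2^\mu$.

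Let $f_i(q,e,\lambda)$ be the $i$-th pivot of $B^\top B-\lambda I$, so that $f_1=q_1-\lambda$ and
\[
f_i=q_i+e_{i-1}-\lambda-q_{i-1}e_{i-1}/f_{i-1}.
\]
Let $D$ be the matrix $(\partial\log f_i/\partial\log q_j)$, formed with $\lambda$ held fixed and then evaluated at $\lambda=s$. It is lower triangular with diagonal entries $q_i/\hat q_i$. Hence $\det D=\prod_j\lambda_j/(\lambda_j-s)$.

Put $\xi_i=-s\,\partial_\lambda\log f_i$ at $\lambda=s$. The recurrence for $f_i$ shows by induction that $\xi_i>0$. As in \cite{YKY15}, differentiation of $\prod_if_i=\prod_j(\lambda_j-\lambda)$ gives $\sum_i\xi_i=\sum_js/(\lambda_j-s)$. By the chain rule, the $i$-th row of $D$ is $\nabla\hat q_i+\xi_i\nabla s$. In the multilinear expansion of $\det D$, the terms containing $\nabla s$ twice vanish. Therefore
\[
\prod_{j=1}^N\frac{\lambda_j}{\lambda_j-s}
\le2^\mu\left(1+\sum_{j=1}^N\frac s{\lambda_j-s}\right)
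\le2^\mu N\frac{\lambda_1}{\lambda_1-s},
\]
which is (\ref{lower}). \epf

\begin{thm}\label{ThCost}
Let $N\ge2$ and $0<\varepsilon\le1/4$. Consider the problem of computing, from every positive array, a number $s$ with $(1-\varepsilon)\lambda_1\le s<\lambda_1$ and the array shifted by $s$.
\begin{enumerate}
\item A subtraction-free formula of cost $O(N\log(1/\varepsilon))$ solves this problem.
\item Every subtraction-free program which solves it performs, on some input, at least
\[
(N-1)\log_2\frac1\varepsilon-\log_2N\ \ge\ \frac{N-1}2\log_2\frac1\varepsilon
\]
multiplications and divisions.
\end{enumerate}
\end{thm}

\pf The first part was shown at the beginning of this section. For the second, let $\delta>0$. The arrays with $\lambda_N<(1+\delta)\lambda_1$ form an open set, which contains those with $q_i=1$ and sufficiently small $e_i$. At a comparison, either the two sides agree on the whole current open set, or one strict inequality holds on a nonempty open subset. So the program follows one path on some nonempty open subset. There $(\lambda_j-s)/\lambda_j\le\varepsilon+\delta$ for all $j$. Apply Lemma \ref{LemDet} and let $\delta\to0$. The last inequality uses $\log_2N\le N-1$. \epf

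\begin{rmk}
The Laguerre shift
\[
\frac N{J_1\left(1+\sqrt{(N-1)(NJ_2/J_1^2-1)}\right)}
\]
is the best lower bound of $\lambda_1$ determined by $N$, $J_1$ and $J_2$ \cite{Yamamoto17}. Its ratio to $\lambda_1$ tends to $1$ as $\lambda_N/\lambda_1\to1$. By the proof above, no subtraction-free program of any size computes this shift and a positive shifted array for all inputs. This is in contrast to the shifts $\theta_M^2$.
\end{rmk}

\section{A formula for all the singular values}\label{All}

To continue beyond $\lambda_1$, we must remove a nearly zero eigenvalue from the array. Li, Gu and Parlett \cite{LGP14} locate a negligible $d_k$ in (\ref{dqd}) and set it to zero. We adapt their idea so that $k$ need not be known. At every index we apply a small perturbation, which drives a quantity that is already negligible further towards zero.

Let $(q,e)$ be a positive array of size $n\ge2$, let $S>0$ be the accumulated shift, and let $0<\eta\le1/n$. Put $p_1=S+q_1$ and $c_1=q_1$. For $i=1,\dots,n-1$, compute
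\begin{equation}\label{defl}
\begin{aligned}
&d_i=\frac{c_i^2}{c_i+\eta p_i}, && e_i^+=e_i+\eta p_i, && \bar q_i=d_i+e_i^+,\\
&\bar e_i=\frac{e_i^+q_{i+1}}{\bar q_i},\quad && c_{i+1}=\frac{d_iq_{i+1}}{\bar q_i},\quad && p_{i+1}=S+\frac{p_iq_{i+1}}{p_i+e_i}.
\end{aligned}
\end{equation}
Set $\bar q_n=d_n=0$, and apply (\ref{dqd}) to $(\bar q,\bar e)$. The last $q$-entry and the last $e$-entry of the result vanish, and all the others are positive. Deleting the two zeros, we get a positive array of size $n-1$. Let $\lambda_1^*<\dots<\lambda_{n-1}^*$ be its eigenvalues, and put $\lambda_0^*=0$. We call this subtraction-free formula of cost $O(n)$ the \emph{deflation}.

\begin{lem}\label{LemDefl}
If $n\lambda_1\le\eta^2S/4$, then
\[
\left|\frac{S+\lambda_{j-1}^*}{S+\lambda_j}-1\right|\le3\sqrt{n\eta},\qquad j=1,\dots,n.
\]
\end{lem}

\pf Let $B_+$ and $\bar B$ be the matrices of $(q,e^+)$ and $(\bar q,\bar e)$, and put $s_i=c_i-d_i$. With $\bar e_0=e_n^+=0$, we have $c_i+\bar e_{i-1}=q_i$. Hence $\bar q_i+\bar e_{i-1}=q_i+e_i^+-s_i$. Also $\bar q_i\bar e_i=e_i^+q_{i+1}$. That is,
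\begin{equation}\label{varshift}
\bar B^\top\bar B=B_+B_+^\top-\mathrm{diag}(s_1,\dots,s_n).
\end{equation}
The eigenvalues of this matrix are $\lambda_0^*,\dots,\lambda_{n-1}^*$.

We first show that $0\le s_i\le\eta p_i$ for all $i$. For $i<n$ this follows from $s_i=c_i\eta p_i/(c_i+\eta p_i)$. It remains to bound $s_n=c_n$. By (\ref{h}), the increasing map $t\mapsto tq_{i+1}/(t+e_i)$ sends $1/h_i$ to $1/h_{i+1}$. Since $d_i\le c_i$ and $e_i^+\ge e_i$, induction gives
\begin{equation}\label{cp}
c_i\le1/h_i\le p_i .
\end{equation}
Put $\pi_i=c_i/p_i$. Since $\sum_ih_i\ge1/\lambda_1$, some index $k$ has $c_k\le n\lambda_1$. As $p_k\ge S$, it satisfies $\pi_k\le\eta^2/4$. Moreover,
\begin{equation}\label{pi}
\pi_{i+1}\le\frac{d_i}{p_i}\cdot\frac{p_i+e_i}{\eta p_i+e_i}
\le\frac{\pi_i^2}{\eta}\cdot\frac1\eta .
\end{equation}
Thus $\pi_i\le\eta^2/4$ for all $i\ge k$, and $s_n\le\eta p_n$.

Next, let $H=BB^\top+SI$. For a real vector $x$,
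\[
x^\top Hx=\sum_{j=1}^n\left((\sqrt{q_j}\,x_j+\sqrt{e_{j-1}}\,x_{j-1})^2+Sx_j^2\right).
\]
The minimum over $t$ of $pt^2+(y+\sqrt e\,t)^2$ is $py^2/(p+e)$. By induction, the first $i$ terms of the sum add up to at least $p_ix_i^2$. In particular $p_ix_i^2\le x^\top Hx$ for every $i$. With $\tau=\sqrt{n\eta}\le1$, we obtain
\[
0\le\sum_is_ix_i^2\le\tau^2x^\top Hx,\qquad
\|(B_+-B)^\top x\|^2\le\sum_{i<n}\eta p_ix_i^2\le\tau^2x^\top Hx .
\]
The vector $(B^\top x,\sqrt S\,x)$ has squared norm $x^\top Hx$. By the triangle inequality, $x^\top(B_+B_+^\top+SI)x$ lies between $(1-\tau)^2x^\top Hx$ and $(1+\tau)^2x^\top Hx$. Then (\ref{varshift}) gives
\[
(1-2\tau)\,x^\top Hx\le x^\top(\bar B^\top\bar B+SI)x\le(1+3\tau)\,x^\top Hx .
\]
The minimax principle completes the proof. \epf

For $0<\varepsilon\le1/2$, let $\eta$ be the largest power of two not exceeding $\varepsilon^2/(36N^3)$, and put
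\[
K=\left\lceil\log_{8/7}(32N/\eta^2)\right\rceil=O(\log(N/\varepsilon)).
\]
These numbers do not depend on the entries of the array. Algorithm \ref{AlgAll} is therefore a subtraction-free formula.

\begin{algorithm}[ht]
\caption{All the squared singular values}\label{AlgAll}
\begin{algorithmic}[1]
\STATE $S\gets0$
\FOR{$j=1$ \TO $N-1$}
\FOR{$t=1$ \TO $K$}
\STATE apply the uniform step to the array, and add its shift to $S$
\ENDFOR
\STATE $\Lambda_j\gets S$
\STATE apply the deflation with $S$ and $\eta$ to the array
\ENDFOR
\STATE $\Lambda_N\gets S+q_1$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{ThAll}
Let $N\ge2$ and $0<\varepsilon\le1/2$. For every positive array, Algorithm \ref{AlgAll} gives
\[
|\Lambda_j-\lambda_j|\le\varepsilon\lambda_j,\qquad j=1,\dots,N.
\]
Its cost is $O(N^2\log(N/\varepsilon))$. The first $k$ outputs cost $O(kN\log(N/\varepsilon))$.
\end{thm}

\pf Consider the list of the current eigenvalues, each increased by $S$. A uniform step leaves this list unchanged. Let $\lambda$ be the minimal eigenvalue of the array before an inner loop. After the loop, $S\ge\lambda/8$ and the minimal eigenvalue is at most $(7/8)^K\lambda\le\eta^2S/(4N)$. So Lemma \ref{LemDefl} applies. The deflation changes each member of the list by a relative amount at most $3\sqrt{N\eta}\le\varepsilon/(2N)$, after which the smallest member is the output $\Lambda_j$ and is removed. Every output has undergone fewer than $N$ such changes. Finally, $(1+\varepsilon/(2N))^N\le1+\varepsilon$ and $(1-\varepsilon/(2N))^N\ge1-\varepsilon$. Each pass of the outer loop costs $O(KN)$. \epf

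\begin{rmk}
A logarithmic dependence on $\varepsilon$ is necessary for any subtraction-free formula, even if it only outputs $\Lambda_1$. Take $q_1=\exp t$, $q_2=\dots=q_N=1$, and fixed small $e_i$. If $\varphi(t)$ is the logarithm of a quantity available after $k$ operations, then $|\varphi'|\le2^k$ and $|\varphi''|\le4^k$. This follows by induction, because an addition gives
\[
\varphi''=w\varphi_1''+(1-w)\varphi_2''+w(1-w)(\varphi_1'-\varphi_2')^2
\]
with $0\le w\le1$. For sufficiently small $e_i$, $\log\Lambda_1$ is within $2\varepsilon$ of $\min(t,0)$ at $t=0,\pm16\varepsilon$. Its second difference then has modulus at least $8\varepsilon$. Hence the cost $k$ satisfies $4^k\ge1/(32\varepsilon)$.
\end{rmk}

\section{An implementation and its rounding errors}\label{Impl}

Algorithm \ref{AlgNewton} implements Theorem \ref{ThNewton}. With the partial sums formed sequentially, it uses fewer than $7N$ additions, fewer than $5N$ multiplications and $4N$ divisions.

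\begin{algorithm}[ht]
\caption{The Newton step}\label{AlgNewton}
\begin{algorithmic}[1]
\STATE $h_1\gets1/q_1$
\FOR{$i=1$ \TO $N-1$}
\STATE $a_i\gets e_i*h_i$;\quad $h_{i+1}\gets(a_i+1)/q_{i+1}$
\ENDFOR
\STATE form the sums $\rho_i=h_1+\dots+h_i$ and $z_i=h_{i+1}+\dots+h_N$
\STATE $T\gets\rho_N$;\quad $g\gets0$
\FOR{$i=1$ \TO $N-1$}
\STATE $Y\gets z_i+g$;\quad $f\gets1+h_i/Y$
\STATE $\hat q_i\gets q_i/f$;\quad $\hat e_i\gets e_i*f$
\STATE $t\gets a_i*T$;\quad $g\gets(t*g+\rho_i*Y)/(t+Y)$
\ENDFOR
\STATE $\hat q_N\gets q_N/(1+h_N/g)$;\quad $s\gets1/T$
\end{algorithmic}
\end{algorithm}

Absence of subtraction guarantees positivity, but a long formula could still accumulate large errors. We show that this does not happen here. Assume that each operation has relative error at most $u$, and that neither overflow nor underflow occurs. Put $\nu=u\log_2^2(2N)$.

We use the standard fact \cite{DK90} that a relative change $O(\delta)$ in each entry of a bidiagonal matrix $B$, with $N\delta$ small, has the form $D_1BD_2$ with diagonal matrices $D_1,D_2=I+O(N\delta)$. Consequently it changes each singular value by a factor $1+O(N\delta)$.

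\begin{lem}\label{LemFlU}
Let $N\nu$ be sufficiently small. After relative changes $O(\nu)$ in the entries of its input array, its output array and its shift, the computed uniform step satisfies (\ref{shift}) exactly. The computed shift is at least $\lambda_1/7$, and the minimal eigenvalue of the computed array is at most $7\lambda_1/8$.
\end{lem}

\pf In this proof, $h_i,a_i,\rho_i,z_i,m,T,g_i,Y_i$ are the computed values, and $x\approx y$ means $x=(1+O(\nu))y$.

Consider a merge of $x$ and $y$ in round $\ell$. Each application of (\ref{merge}) changes $\alpha-\beta$ by $O(u)\max(x,y)$. So both $x+\alpha$ and $y+\beta$ agree with the result of the merge up to a factor $1+O(\ell u)$. Summing over the rounds, we get
\[
\rho_i+z_i\approx m,\qquad m\le\tfrac53(1+O(\nu))\max_j\rho_j .
\]
Thus (\ref{total}) holds with $\approx$. Both sides of (\ref{link}) are at least $T/2$ and equal $T-a_i\rho_i/(a_i+\kappa)+O(\nu)T$. So (\ref{link}) holds with $\approx$. The identity (\ref{identity}) holds with $\approx$ as well, since $Y_i$ and $g_{i+1}$ are obtained from the other quantities in it by a bounded number of subtraction-free operations. Therefore (\ref{Yrec}) holds with $\approx$.

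Define exactly
\[
\tilde e_i=\frac{a_i}{h_i},\qquad
\tilde q_1=\frac{Y_1+h_1}{Th_1},\qquad
\tilde q_{i+1}=\frac{Y_{i+1}+h_{i+1}}{h_{i+1}}\left(\frac1T+\frac{a_i}{Y_i}\right).
\]
Then $\tilde e_i\approx e_i$, $\tilde q_1\approx q_1$ and $\tilde q_{i+1}\approx(a_i+1)/h_{i+1}\approx q_{i+1}$. The array $(\tilde q,\tilde e)$ satisfies (\ref{crit}) exactly. Lemma \ref{LemCrit} gives the first assertion.

The computed $h_i$ and $a_i$ satisfy (\ref{h}) exactly for an array within relative distance $O(u)$ of the input. The computed $\rho_i$ are within a factor $1+O(Nu)$ of the exact values for that array. Lemma \ref{LemHardy} now gives $T\le(1+O(N\nu))\,20/(3\lambda_1)$, so the shift is at least $\lambda_1/7$. By the first assertion, the new minimal eigenvalue is at most $(6/7+O(N\nu))\lambda_1\le7\lambda_1/8$. \epf

\begin{lem}\label{LemFlD}
Let $nu$ and $n\eta$ be sufficiently small. Then Lemma \ref{LemDefl} holds for the computed deflation, with $O(\sqrt{n\eta}+nu)$ in place of $3\sqrt{n\eta}$.
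\end{lem}

\pf The map $t\mapsto t/(t+e_i)$ does not amplify relative errors. So the computed $p_i$ have relative error $O(nu)$, and (\ref{cp}) holds for the computed $c_i,p_i$ and the exact $h_i$ up to factors $1+O(nu)$. The computed ratios satisfy $\pi_k\le\eta^2/2$ for some $k$, and (\ref{pi}) holds up to a factor $1+O(u)$. Hence $\pi_n\le\eta^2/2$. The exact differences $s_i$ of the computed $c_i$ and $d_i$ therefore satisfy $|s_i|=O(\eta+u)p_i$ for all $i\le n$.

From the computed values define $\tilde q_1=q_1$ and
\[
\tilde q_{i+1}=c_{i+1}(d_i+e_i^+)/d_i=(1+O(u))q_{i+1}.
\]
Then (\ref{varshift}) holds exactly if $B_+$ is replaced by the matrix $\tilde B$ of $(\tilde q,e^+)$, and the computed entries of $\bar B$ are changed by relative amounts $O(u)$. We may write $\tilde B=D_1B_+D_2$, where $D_1,D_2=I+O(nu)$ are diagonal and $B_+$ arises from $B$ by increasing each $e_i$ by at most $2\eta p_i$. Thus
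\begin{align*}
&\tilde B\tilde B^\top+SI-\mathrm{diag}(s_i)\\
&\qquad=D_1\left(B_+D_2^2B_+^\top+SD_1^{-2}-D_1^{-2}\mathrm{diag}(s_i)\right)D_1 .
\end{align*}
By the estimates in the proof of Lemma \ref{LemDefl}, the quadratic form of the middle factor is $(1+O(\sqrt{n\eta}+nu))\,x^\top Hx$. Congruence by $D_1$ changes each eigenvalue by a factor $1+O(nu)$. The final dqd step is exact after relative changes $O(u)$ in its input and output \cite{FP94}, and contributes another such factor. \epf

\begin{thm}\label{ThFl}
There is an absolute constant $c>0$ such that the following statements hold for every positive array with $N\ge2$, barring overflow and underflow.
\begin{enumerate}
\item If $N^2u\le c$, every entry $\hat q_i$, $\hat e_i$ computed by Algorithm \ref{AlgNewton} has relative error $O(N^2u)$ with respect to the array shifted by the exact Newton shift.
\item If $E=\varepsilon+N^2\nu\log(N/\varepsilon)\le c$, the values computed by Algorithm \ref{AlgAll} satisfy $|\Lambda_j-\lambda_j|=O(E)\lambda_j$ for all $j$.
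\end{enumerate}
\end{thm}

\pf In Algorithm \ref{AlgNewton}, the quantities $h_i,a_i,\rho_i,z_i,T$ have relative error $O(Nu)$. The map from $g_i$ to $g_{i+1}$ is
\[
g\longmapsto\frac{(a_iT+\rho_i)g+\rho_iz_i}{g+a_iT+z_i}.
\]
Its numerator and denominator have logarithmic derivatives in $[0,1]$ with respect to $\log g$. So it does not amplify an error in $\log g$. The errors in its coefficients and in its evaluation add $O(Nu)$ at each index. Since $g_1=0$ is exact, all $g_i$ and $Y_i$ have relative error $O(N^2u)$. The first part follows from (\ref{out}).

For the second part, we repeat the proof of Theorem \ref{ThAll}. The constants $1/8$ and $7/8$ used there remain valid by Lemma \ref{LemFlU}. Each of the $(N-1)K$ uniform steps, with the update of $S$, changes the members of the list by factors $1+O(N\nu)$. By Lemma \ref{LemFlD}, each of the $N-1$ deflations changes them by factors $1+O(\varepsilon/N+Nu)$. The product of all these factors is $1+O(E)$. \epf

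\begin{rmk}
The first part fails for the usual recurrence. Take $N=2$, $q_1=e_1=1$ and $q_2=1/\delta$, so that $J_1=1+2\delta$. For sufficiently small $\delta$ the computed Newton shift is $1$, and $q_1-s$ evaluates to zero. Algorithm \ref{AlgNewton} returns the true value $\hat q_1=2\delta/(1+2\delta)$ with relative error $O(u)$.
\end{rmk}

\section{Concluding Remarks}\label{Conc}

For the trace bounds $\theta_M$, the whole shift of origin of a positive bidiagonal matrix is subtraction-free, apart from one root when $M\ge2$. We have also determined, up to a constant factor, the subtraction-free cost of shifting to within a prescribed relative distance of $\lambda_1$. With a deflation which needs no comparison, this gives a single accurate subtraction-free formula approximating all the squared singular values. It can serve as the last stage of methods which reduce other spectral problems to a bidiagonal matrix without subtraction, such as Koev's for totally nonnegative matrices \cite{Koev05}.

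Our results concern operation counts and error bounds; we make no claim about running times relative to tuned dqds codes. The power of $M$ in Theorem \ref{ThM} has not been optimized. The lower bound of Theorem \ref{ThCost} requires the shifted array as an output, and we do not know the optimal subtraction-free cost when only the singular values are required.

\end{document}
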